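# Absolute Expediency, Finite Memory and the Speed of Social Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuum of individuals repeatedly face the same decision problem. Each has a finite private memory and observes the strategies and payoffs of a random sample of fixed size. When payoff shocks are independent across individuals, proportional imitation is absolutely expedient and finds the best strategy with bounded total loss. We show that when shocks are common no rule does both, however large the memory and the sample. Suppose that a rule is expedient and finds the best strategy in every problem, from every interior population state. Then its loss over $T$ rounds is at least of order $\log T$ whenever the best strategy is unique and its expected payoff is below the upper bound on payoffs. One observation per round suffices to attain this order. For two strategies and aperiodic memory we also obtain a bound without expediency: a rule which always finds the best strategy under both kinds of shock has a loss of order at least $\log T$ in some problems with independent shocks. A single publicly visible bit of memory restores bounded loss.

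## 1 Introduction

One way to choose among learning rules is to ask which of them perform well in all decision problems. Börgers, Morales and Sarin (2004) study a short run criterion of this kind, *absolute expediency*, under which expected payoffs rise between one round and the next. Morales (2002) applies it to a decision maker who also observes a member of a population. He distinguishes *Common Events*, where one state of Nature determines everybody's payoff, from *Independent Events*, where each individual receives her own draw. He finds that the expedient imitative rules are the same in the two cases, and that they respond in proportion to payoff differences.

A short run criterion is of interest largely because of where it leads. Suppose that the whole population learns. Under Independent Events, the proportional imitation rule of Schlag (1998) raises the average payoff in every round and eliminates inferior strategies geometrically. The total loss over an infinite horizon is finite, and no memory is needed. Can boundedly rational individuals do as well under Common Events?

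Lack of information is no obstacle, since an arbitrarily small group of users reveals the payoff of a strategy in every round. Nor is it clear that limited memory is one. A single finite automaton cannot in general learn without error (Hellman and Cover (1970)), but the composition of a population is itself a store of information (Morales (2005)), and in a continuum this store has unlimited precision.

We show that the answer is nevertheless negative. We allow any sample size and any finite private memory, and we assume neither continuity nor imitation. A rule is *maximising* if it leads the population to the best strategies in every problem and from every interior state. Our results are the following.

1. Under Common Events, every expedient and maximising rule has a loss of order at least $\log T$. This holds in every problem with a unique best strategy whose expected payoff is below the upper bound (Theorem 1).
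2. The order is exact. It is attained, under both conditions, by a rule which observes one individual per round (Theorem 2).
3. With two strategies, a rule which is not expedient can have bounded loss under Common Events. But if memory is aperiodic, any rule which is maximising under both conditions has a loss of order at least $\log T$ in some problems with *Independent* Events (Theorem 3). The mere possibility that shocks are common therefore slows learning when they are not.

These bounds disappear if memory is unbounded, or if individuals can see one bit of each other's memory (Proposition 2).

The closest earlier work studies particular rules or dynamics. Schlag (1998, 1999) analyses memoryless rules with one or two observations. Ellison and Fudenberg (1993, 1995) find parameter ranges in which certain memoryless rules learn efficiently despite common shocks. Fudenberg and Harris (1992) and Mertikopoulos and Viossat (2016) study replicator and imitation dynamics with such shocks. It is well known that multiplicative growth penalises aggregate risk and not idiosyncratic risk (Lewontin and Cohen (1969), Robson (1996)). Our question is whether any finite memory can undo this penalty at bounded cost, and we know of no earlier bound covering all finite rules.

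The order $\log T$ recalls Lai and Robbins (1985), whose bound comes from the cost of experimentation. That cost is absent here. Brandl (2025) bounds the exponential rate of social learning from private signals, whereas in our theorems exponential convergence fails altogether. Our method is related to the dichotomy of Schnorr and Stimm (1972), by which a finite automaton betting on a fair coin either stops betting or loses its capital exponentially. In our setting the gambler is a whole population, with a continuum of states and a nonlinear law of motion.

Section 2 describes the model and Section 3 the criteria. Section 4 states and explains the results, and Section 5 concludes. Proofs are in the Appendix.

## 2 Framework

A continuum of individuals choose from a finite set $S$ of at least two strategies in rounds $t=0,1,\dots$. Payoffs lie in $[0,1]$. We identify a state of Nature with the vector $y=(y_s)_{s\in S}$ of payoffs which it determines.

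**Definition 1** *An* environment *is a probability distribution $P$ on $[0,1]^S$ with finite support.*

Let $\pi_s$ be the expectation of $y_s$, let $\pi^*=\max_s\pi_s$, and let $S^*$ be the set of strategies attaining $\pi^*$. Draws from $P$ are independent across rounds. Within a round we consider the two conditions of Morales (2002).

(a) *Common Events*: one vector $y$ is drawn and applies to everybody.

(b) *Independent Events*: a separate vector is drawn for each individual.

After receiving her payoff, each individual samples $n$ members of the population, independently and uniformly. She sees their strategies and payoffs, and nothing else.

**Definition 2** *A* finite rule *consists of a sample size $n\ge1$, a finite set $M$ of memory states, a map $m\mapsto s(m)$ from $M$ onto $S$, and a function*
$$L:M\times[0,1]\times(S\times[0,1])^n\to\Delta(M).$$

An individual in state $m$ plays $s(m)$, and we call $m$ an $s(m)$-state. Her next state is drawn from $L$, evaluated at her current state, her payoff and her sample. Rules with finitely many mixed strategies are included, because the realised pure strategy can be made part of the state. A rule is *memoryless* if $M=S$.

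A *population state* is a distribution $\varphi\in\Delta(M)$. It is *interior* if it has full support. We write $\theta(s)$ for the mass of the $s$-states. Under Common Events, if $y$ is drawn in round $t$, then
$$\varphi_{t+1}=\sum_{m,s_1,\dots,s_n}\varphi_t(m)\,\theta_t(s_1)\cdots\theta_t(s_n)\,L\big(m,y_{s(m)};s_1,y_{s_1},\dots,s_n,y_{s_n}\big).\tag{1}$$
Under Independent Events the $n+1$ payoffs in (1) come from independent draws and $L$ is replaced by its expectation, so the motion is deterministic. We write $\mathrm E_t$ for expectation given the history before round $t$.

## 3 Expediency and Loss

The expected change in the expected payoff of a randomly chosen individual is
$$g=\sum_{s\in S}\pi_s\,\mathrm E_t\big[\theta_{t+1}(s)-\theta_t(s)\big].$$

**Definition 3** *A rule is* (absolutely) expedient *under a given condition if $g\ge0$ for all environments and all population states.*

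This is the population form of the property, which Schlag (1998) calls improving. The inequality has to be weak, because everybody may already be playing a best strategy.

**Definition 4** *A rule is* maximising *under a given condition if $\theta_t(S^*)\to1$ in probability, for all environments and all interior initial states.*

The initial distribution of memories is arbitrary, as it would be if they had been formed before the present problem arose. We measure speed by the *loss*
$$\mathcal R_T=\mathrm E\sum_{t<T}\sum_{s\in S}\theta_t(s)(\pi^*-\pi_s).$$

**Definition 5** *A rule has* bounded loss *under a given condition if $\sup_T\mathcal R_T<\infty$ for each environment and each interior initial state.*

The bound may depend on the environment and the initial state. Bounded loss implies that the rule is maximising.

As a benchmark, let each individual observe one other and copy her with probability equal to the positive part of their payoff difference. Under Independent Events this gives $\theta_{t+1}(s)=\theta_t(s)(1+\pi_s-\bar\pi_t)$, where $\bar\pi_t$ is the average payoff. Under that condition the rule is expedient and has bounded loss.

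## 4 The Speed of Finite Rules

We begin with the short run implications of expediency. Fix a strategy $a$, to be thought of as the incumbent. A round is *quiet* for an individual if everybody in her sample plays $a$. For another strategy $b$ and a common payoff vector $y$, define two numbers.

- For a $b$-state $m'$, let $\kappa_y(m')$ be the probability of still playing $b$ after a quiet round.
- For an $a$-state $m$, take the probability of adopting $b$ when the $i$th member of the sample plays $b$ and the others play $a$. Let $\rho_y(m)$ be the sum of these probabilities over $i=1,\dots,n$.

Thus $\kappa$ measures the retention of isolated users of $b$, and $\rho$ the recruitment which they cause.

**Proposition 1** *Let a finite rule be expedient under Common Events. Under that condition:*

*(i) an individual only moves to a strategy which she has just played or sampled;*

*(ii) for every $a$-state $m$ and $b$-state $m'$ there is $\beta(m,m')\in[0,1]$ such that, for all $y$,*
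$$\rho_y(m)+\kappa_y(m')=1+\beta(m,m')(y_b-y_a).\tag{2}$$

This is the proportionality found by Schlag (1998) and Morales (2002), and the argument is essentially theirs. Memory enters only through the coefficient $\beta$. One might hope that a rich enough memory could tune this coefficient to the problem at hand. Our main result shows that it cannot.

**Theorem 1** *Let a finite rule be expedient and maximising under Common Events. Consider any environment with a unique best strategy and $\pi^*<1$, and any interior initial state. Then, under Common Events,*
$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}>0.$$

By (2), the share of a rare strategy behaves like the capital of a gambler who stakes a fraction $\beta$ on the payoff difference. If the stakes stay away from zero, the gambler can be ruined even at slightly favourable odds, and a superior strategy then disappears. The stakes must therefore vanish as the strategy becomes rare.

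But a rare strategy is seldom seen, and finite memories settle into recurrent states which take no account of how rare it is. For at least one competitor of the incumbent, the stakes in these states must then be exactly zero. Users who abandon it are exactly replaced by recruits, whatever the payoffs. Its share can fall only through effects of second order, and these are too weak to make the loss summable.

The next rule, which we call *guarded imitation*, shows that second order effects are enough for learning. It has $n=1$, and its states are $(s,0)$, $(s,1)$ and $(s,s')$ for $s'\ne s$. Suppose that an individual plays $s$, receives $x$, and observes strategy $s'$ with payoff $x'$.

- If $s'=s$, she moves to $(s,1)$.
- If $s'\neq s$, she switches to $(s',0)$ with probability $\frac12+\frac14(x'-x)$ when her state is $(s,s')$, and with probability $\frac12$ otherwise.
- If $s'\neq s$ and she does not switch, she moves to $(s,s')$ when her state was $(s,1)$, and to $(s,0)$ otherwise.

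She therefore compares the payoffs of two strategies only after having just seen both in use by others.

**Theorem 2** *Under both conditions, guarded imitation is expedient and maximising, and $\mathcal R_T=O(\log T)$ for every environment and every interior initial state.*

The need for repeated exposure resembles complex contagion (Centola and Macy (1967), Chiba-Okabe and Plotkin (2024)). Steps which are quadratic in a small probability are used for a single decision maker by Walton and Denisov (2023).

Theorem 1 fails if we drop expediency, finiteness of memory, or privacy of memory.

**Proposition 2** *(i) With two strategies, there is a memoryless rule with $n=2$ which has bounded loss under Common Events.*

*(ii) Suppose that $M$ may be countable, or that individuals have one bit of memory which is visible to those who sample them. In either case, and for any $S$, there is a rule with $n=2$ which is expedient and has bounded loss under both conditions.*

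Part (ii) rests on the familiar device of shrinking step sizes (Lamberton, Pagès and Tarrès (2004), Oyarzun and Ruf (2014)). The visible bit lets the population keep time, which none of its members can do alone.

Part (i) suggests that we should simply give up expediency. That rule, however, is designed for Common Events. We now ask whether any finite rule can be fast under both conditions.

Let $S=\{a,b\}$ and $v\in(0,1)$. In the environment $E(v,p)$, strategy $a$ pays $v$ for sure, while $b$ pays $1$ with probability $p$ and $0$ otherwise. A *resting class* is a minimal nonempty set of $a$-states which an individual cannot leave in quiet rounds with payoff $v$. Such rounds define an irreducible Markov chain on each resting class.

**Assumption 1.** *The chain on each resting class is aperiodic.*

This excludes exact cyclic clocks. It holds if individuals always keep their state with positive probability. It also holds if the state consists of the current strategy and a finite record of the strategies and payoffs seen in a fixed number of recent rounds.

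**Theorem 3** *Let $S=\{a,b\}$ and $v\in(0,1)$. Let a finite rule satisfy Assumption 1 and be maximising under both conditions. Then there is $p_0\in(0,v)$ such that, in $E(v,p)$ under Independent Events,*
$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}>0$$
*for every $p\in(p_0,v)$ and every interior initial state. In particular, with two strategies no finite rule satisfying Assumption 1 has bounded loss under both conditions.*

The proof attaches a reproduction number to each resting class. This is the expected number of later plays of $b$ directly caused by one play of $b$. If it exceeds one at $p=v$, it still does when $b$ is slightly inferior. If it is at most one at $p=v$, we show that it cannot be below one for any $p$, since otherwise common shocks could extinguish a superior strategy. In neither case can a slightly inferior strategy decline geometrically.

**Remark 1** *Guarded imitation satisfies Assumption 1, so the order in Theorem 3 is also exact.*

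## 5 Conclusion

Morales (2002) found that Common and Independent Events lead to the same expedient imitative rules over one round. Over an infinite horizon the two conditions differ. With independent shocks, a memoryless expedient rule has bounded loss. With common shocks, the best order available to expedient and maximising rules is $\log T$, and no larger sample or larger finite private memory improves it. One visible bit does.

Three questions remain. We have not determined the best constant in front of $\log T$. We do not know whether Assumption 1 can be dropped from Theorem 3. Finally, both lower bounds use the requirement that learning succeed from every interior state, and we make no claim about rules which need only work from a prescribed initial memory.

## 6 Appendix

The letters $c$, $\delta$ and $K$ denote positive constants which do not depend on time and may change between occurrences. The norm $\|\cdot\|$ is the sum of absolute values. A *word* is a finite sequence of payoff vectors. Once $a$ is fixed, we write $U_t=1-\theta_t(a)$.

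**Proof of Proposition 1.** (i) Suppose that an individual in state $m$, with payoffs given by $y$, may move outside the set $S_0$ of her own and her sampled strategies. Take a population state with $\varphi(m)>0$ in which exactly the strategies in $S_0$ are used. Let two equally likely events pay $y_s$ and $1-y_s$ to each $s\in S_0$, and let both pay zero to all other strategies. Then $g<0$, a contradiction.

(ii) Fix a population state in which only $a$ and $b$ are used. Let $f(y)$ be the change in $\theta(b)$ and let $d(y)=y_b-y_a$. By (i), $g=\mathrm Ef\cdot\mathrm Ed$. If $\mathrm Ed=0$, adding a small probability of an event with $d=1$, or with $d=-1$, shows that $\mathrm Ef=0$. Applied to environments with one or two events, this gives $f=Bd$ for a constant $B$, and expediency gives $B\ge0$.

Now put mass $1-\varepsilon$ on $m$ and $\varepsilon$ on $m'$. By (1),
$$f(y)=\varepsilon\,[\rho_y(m)+\kappa_y(m')-1]+O(\varepsilon^2).$$
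Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives (2) with $\beta\ge0$. Taking $d=-1$ gives $\beta\le1$. ■

Both lower bounds use the following criterion for lock-in.

**Lemma 1** *Consider an environment with $a\notin S^*$, under Common Events. Let $Z\ge0$ be a continuous function on $\Delta(M)$ with $Z(\varphi^*)=0$, and put*
$$H_t=\|\varphi_0-\varphi^*\|+U_0+\dots+U_t.$$
*Suppose that there are an integer $k\ge1$ and constants $K,\eta>0$ and $\delta\in(0,1)$ such that, from every initial state,*

*(a) $U_{t+j}\le KZ(\varphi_t)$ for $0\le j\le k$;*

*(b) $\mathrm E_tZ(\varphi_{t+k})\le(1-\delta)Z(\varphi_t)$ whenever $H_t\le\eta$.*

*Then the rule is not maximising under Common Events.*

**Proof.** Let $\sigma\le\infty$ be the first $i$ with $H_{ik}>\eta$. By (b), $\mathrm E[Z(\varphi_{ik})\mathbf 1\{i<\sigma\}]\le(1-\delta)^iZ(\varphi_0)$. Hence (a) gives
$$\mathrm EH_{\sigma k}\le\|\varphi_0-\varphi^*\|+K(1+k/\delta)Z(\varphi_0).$$
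The right side is below $\eta$ for an interior $\varphi_0$ close to $\varphi^*$. Then $\sigma=\infty$ with positive probability. On that event $\sum_tU_t\le\eta$, so $\theta_t(a)\to1$. ■

Whenever we verify (a) and (b) below, the constants are independent of the initial state.

**Proof of Theorem 1.** Let $P$ be the environment and $a$ its best strategy, so that $0<\pi_a<1$.

We first construct environments in which $a$ is no longer uniquely best. Under $P'_\gamma$, let $y_a$ have the same distribution as under $P$. Independently, let the coordinates $y_b$, $b\neq a$, be independent variables with values in $\{0,1\}$ and means
$$\frac{\pi_a-\varepsilon\pi_b}{1-\varepsilon}+\gamma.$$
Fix $\varepsilon>0$ so small that these means lie in $(0,1)$ for all small $\gamma\ge0$. Put $P_\gamma=\varepsilon P+(1-\varepsilon)P'_\gamma$. These environments have a common support $Y$, which contains the support of $P$. All strategies tie under $P_0$, and $a$ is the worst strategy when $\gamma>0$. For every $b\ne a$, some $y\in Y$ has $y_b>y_a$.

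By Proposition 1, a user of $a$ still plays $a$ after a quiet round. Averaging over $y_a$, quiet rounds therefore define a Markov chain on the $a$-states, which is the same under $P$ and $P_\gamma$. Let $C$ be its set of recurrent states.

For $b\ne a$, let $D_b$ be the set of $b$-states which can be reached from $C$, with payoff vectors in $Y$, in the following way. First comes a round in which the sample contains one user of $b$ and $n-1$ users of $a$. Then come any number of quiet rounds. Call $b$ *inert* if $\beta=0$ on $C\times D_b$.

If $D_b$ is empty, then $\rho_y=0$ on $C$ for all $y\in Y$. Equation (2) with $y_b>y_a$ then gives $\beta(m,m')=0$ for all $m\in C$ and all $b$-states $m'$. In this case we redefine $D_b$ as the set of all $b$-states, and $b$ is inert. Thus $D_b$ is never empty.

*Step 1: Some strategy is inert.* Suppose not. We apply Lemma 1 with $\varphi^*$ uniform on $C$ and
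$$Z(\varphi)=\sum_{b\ne a}\sqrt{\theta(b)}.$$
Proposition 1(i) gives $\theta_{t+1}(b)\le(n+1)\theta_t(b)$, so (a) holds for any fixed $k$.

Fix $b\ne a$ with $\theta_t(b)>0$, and put
$$\beta_t=\frac1{\theta_t(b)}\sum_{m,m'}\varphi_t(m)\varphi_t(m')\beta(m,m')\in[0,1],$$
where the sum is over $a$-states $m$ and $b$-states $m'$. In any round in which $b$ is extinct, set this coefficient to zero.

In (1), only groups of $n+1$ individuals containing a user of $b$ contribute to $\theta_{t+1}(b)$. Those which also contain a second individual not using $a$ have probability $O(\theta_t(b)U_t)$. Applying (2) to the remaining groups,
$$\theta_{t+1}(b)=\theta_t(b)\big[1+\beta_t(y_b-y_a)+O(U_t)\big].\tag{3}$$
Under $P_0$ the difference $y_b-y_a$ has mean zero and positive variance. Since $\sqrt{1+z}\le1+z/2-z^2/12$ on $[-1,1]$, under $P_0$ we have
$$\mathrm E_t\sqrt{\theta_{t+1}(b)}\le\sqrt{\theta_t(b)}\,\big(1-c\beta_t^2+K\sqrt{U_t}\big).\tag{4}$$

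Let $k=2|M|+2$ and suppose that $H_t\le\eta$, with $\eta$ small. Then $U\le(n+1)^k\eta$ throughout the next $k$ rounds. A recurrent class loses mass at most $nU_s$ in round $s$, so each has mass at least $1/(2|M|)$ at time $t$. We claim that some word in $Y$, of length $j<k$, leads to
$$\beta_{t+j}\ge\delta\quad\text{and}\quad\theta_{t+j}(b)\ge2^{-k}\theta_t(b).\tag{5}$$
The word may depend on $\varphi_t$, but $\delta$ depends on neither $\varphi_t$ nor $\eta$.

Since $b$ is not inert, $\beta(m,m')>0$ for some $m\in C$ and $m'\in D_b$. By (2), $\beta$ is a function of its first argument plus a function of its second. It is also nonnegative. Hence $\beta(m,\cdot)$ is positive everywhere, or $\beta(\cdot,m')$ is positive everywhere.

In the first case, take the state of largest mass in the class of $m$. Choose a word of length at most $|M|$ along which quiet rounds lead from it to $m$ with positive probability. At the end of this word the mass of $m$ is bounded below by a positive constant.

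In the second case, take a shortest path which shows that $m'\in D_b$. Choose a word which brings mass to its initial state in the same way, and continue it with the payoff vectors of the path. At the end, the mass of $m'$ is at least a positive constant times the share of $b$ in the round of recruitment.

By (3), the share of $b$ changes by a factor between $1/2$ and $2$ in any round in which the coefficient is below $1/4$. If the coefficient reaches $1/4$ along the chosen word, stop the word when this first happens, and (5) holds. Otherwise (5) holds at the end of the word. This proves the claim.

Words of length less than $k$ have probability bounded below under $P_0$. Summing (4) over $k$ rounds and using (5), we obtain under $P_0$
$$\mathrm E_t\sqrt{\theta_{t+k}(b)}\le\big(1-\delta+K\sqrt\eta\big)\sqrt{\theta_t(b)}.$$
Choose $\eta$ so that the factor is below one for every $b$. The likelihood ratio of $P_\gamma$ to $P_0$ on words of length $k$ tends uniformly to one as $\gamma\to0$. Hence (b) holds under $P_\gamma$ for some $\gamma>0$. By Lemma 1 the rule is not maximising, a contradiction.

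*Step 2: An inert strategy declines slowly.* We return to $P$ and the given interior initial state. Let $b$ be inert and put $G_t=\varphi_t(D_b)$, so that $G_0>0$. For $y\in Y$, equation (2) shows that $\kappa_y$ takes a single value $\kappa\in[0,1]$ on $D_b$, and that $\rho_y=1-\kappa$ on $C$. Members of $D_b$ who keep $b$ in a quiet round remain in $D_b$, and individuals in $C$ recruited by a single user of $b$ enter it. Therefore
$$G_{t+1}\ge\kappa\,\theta_t(a)^nG_t+(1-\kappa)\,\varphi_t(C)\,\theta_t(a)^{n-1}\theta_t(b)\ge\varphi_t(C)^nG_t.$$
We also have
$$\varphi_{t+1}(C)\ge\theta_t(a)^n\varphi_t(C),\tag{6}$$
so $\varphi_t(C)>0$ for all $t$.

Put $\ell_t=-\log\varphi_t(C)$ and $\Lambda_T=\sum_{t<T}\ell_t$. For $t<T$,
$$\ell_t\ge1-\varphi_t(C)\ge G_t\ge G_0e^{-n\Lambda_T}.$$
Summing over $t$ and using $\Lambda_T\le e^{\Lambda_T}$, we find that along every history
$$\Lambda_T\ge\frac{\log(G_0T)}{n+1}.\tag{7}$$

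*Step 3: From $\Lambda_T$ to the loss.* By expediency, $\sum_s\theta_t(s)(\pi^*-\pi_s)$ is a bounded supermartingale. As the rule is maximising, its almost sure limit is zero, so $U_t\to0$ almost surely. Also $U_t<1$ for all $t$. There is therefore $\zeta>0$ such that the first time $\tau$ at which $U_t>1-\zeta$ is infinite with probability at least $1/2$. Put $\xi_t=-\log\theta_t(a)$. For $t<\tau$ we have $\xi_t\le U_t/\zeta$.

Now let $k=|M|$ and $\Xi_t=\xi_t+\dots+\xi_{t+k-1}$. By (6), we always have $\ell_{t+k}\le\ell_t+n\Xi_t$. From every $a$-state, some word of length $k$ in the support of $P$ leads into $C$ with positive probability through quiet rounds. Apply this to the $a$-state outside $C$ with the largest mass, if there is one. With conditional probability at least $\delta$,
$$\varphi_{t+k}(C)\ge e^{-n\Xi_t}\big[(1-\delta)\varphi_t(C)+\delta\theta_t(a)\big]\ge e^{-n\Xi_t}\varphi_t(C)^{1-\delta}\theta_t(a)^\delta,$$
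and then $\ell_{t+k}\le(1-\delta)\ell_t+(n+1)\Xi_t$.

The finite numbers $\lambda_t=\mathrm E[\ell_t\mathbf 1\{t\le\tau\}]$ therefore satisfy
$$\lambda_{t+k}\le(1-\delta^2)\lambda_t+K\sum_{j<k}\mathrm EU_{t+j}.$$
Summing over $t<T-k$ gives
$$\sum_{t<T}\lambda_t\le K+K\sum_{t<T}\mathrm EU_t.$$
By (7), the left side is at least $\log(G_0T)/(2n+2)$. Finally, $\mathcal R_T\ge c\sum_{t<T}\mathrm EU_t$ because $a$ is the unique best strategy. ■

**Proof of Theorem 2.** Let $y_s$ denote the average payoff of the users of $s$ in round $t$. Under Independent Events it equals $\pi_s$. Under either condition, the mass which moves from $s$ to $s'\ne s$ is
$$\tfrac12\theta_t(s)\theta_t(s')+\tfrac14\varphi_t(s,s')\theta_t(s')(y_{s'}-y_s).$$
Hence
$$\theta_{t+1}(s)-\theta_t(s)=\sum_{s'\ne s}A_t(s,s')(y_s-y_{s'}),$$
where
$$A_t(s,s')=\tfrac14\big[\varphi_t(s,s')\theta_t(s')+\varphi_t(s',s)\theta_t(s)\big].$$
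Thus $g$ is the sum of $A_t(s,s')(\pi_s-\pi_{s'})^2$ over unordered pairs, and the rule is expedient.

The rule implies $\theta_t(s)/4\le\theta_{t+1}(s)\le2\theta_t(s)$ and, for $t\ge2$,
$$\varphi_t(s,s')=\tfrac12\theta_{t-2}(s)^2\theta_{t-1}(s').$$
So for $t\ge2$, $A_t(s,s')$ lies between two positive constant multiples of $\theta_t(s)^2\theta_t(s')^2$.

Suppose that $S^*\ne S$. In this proof put $X_t=\theta_t(S^*)$, $U_t=1-X_t$ and $J_t=X_{t+1}-X_t$. For $t\ge2$,
$$|J_t|\le KX_t^2U_t^2,\qquad\mathrm E_tJ_t\ge cX_t^2U_t^2.$$
Let $\Phi_t=-1/X_t-N\log U_t$. Since $X_{t+1}\ge X_t/4$,
$$\Phi_{t+1}-\Phi_t\ge\frac{J_t}{X_t^2}-\frac{4J_t^2}{X_t^3}+\frac{NJ_t}{U_t}.$$
For a large enough constant $N$, it follows that
$$\mathrm E_t\Phi_{t+1}-\Phi_t\ge U_t\big[c-(c+4K^2)X_t+NcX_t^2\big]\ge\tfrac c2U_t.$$
On the other hand $U_{t+1}\ge U_t/4$, so $1/U_{t+1}-1/U_t\le4K$. Hence $\Phi_T\le N\log(1/U_2+4KT)$. Therefore $\sum_{t<T}\mathrm EU_t=O(\log T)$. Since $\mathrm EU_t$ is nonincreasing, it tends to zero. ■

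**Proof of Proposition 2.** (i) Let an individual receive $x_0$ and observe payoffs $x_1,x_2$. She copies the first member of her sample with probability
$$\max\{e^{\lambda x_1}-e^{\lambda x_0},0\}\,e^{-\lambda x_2},$$
and otherwise keeps her strategy. Here $\lambda\in(0,\log2)$ is a constant chosen below.

Suppose that $\pi_a>\pi_b$. Put $x=\theta_t(a)$ and $z=\lambda(y_a-y_b)$. Under Common Events the next share of $a$ is $x+x(1-x)f$, where
$$f=(1-x)(e^z-1)+x(1-e^{-z}).$$
Let $\Phi=\log x-2\log(1-x)$. Its increment minus $(1+x)z$ equals
$$\log(1+(1-x)f)-2\log(1-xf)-(1+x)z.$$
This function is analytic near $[0,1]\times\{0\}$ and vanishes at $x=0$ and at $x=1$. Its expansion in $z$ begins with $x(1-x)z^2/2$. It therefore equals $x(1-x)z^2\chi(x,z)$, with $\chi$ continuous and $\chi(x,0)=1/2$. Fix $\lambda$ so small that $\chi\ge0$ for $x\in[0,1]$ and $|z|\le\lambda$. This choice does not depend on the environment.

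The increment of $\Phi$ is then at least $(1+x)z$. For $\alpha\in(0,1/2]$, Hoeffding's lemma gives
$$\mathrm E_te^{-\alpha\Phi_{t+1}}\le e^{-\alpha\Phi_t}\exp\big(-\alpha\lambda(\pi_a-\pi_b)+2\alpha^2\lambda^2\big).$$
For small $\alpha$ the last factor is below one. Since $\theta_t(b)\le e^{-\alpha\Phi_t}$, the loss is bounded.

(ii) Give each individual a responsiveness $q\in[0,1]$. She adopts the strategy of the first member of her sample with probability $\frac12+\frac q4(x_1-x_2)$, and otherwise that of the second. Let $q_t$ be the population mean of $q$, and define $y_s$ as in the proof of Theorem 2. Under both conditions,
$$\theta_{t+1}(s)=\theta_t(s)\Big[1+\frac{q_t}2\Big(y_s-\sum_{s'}\theta_t(s')y_{s'}\Big)\Big].$$
Hence $g$ is $q_t/2$ times the variance of $\pi_s$ under $\theta_t$, and the rule is expedient.

With countable memory, let each individual hold a counter $i\ge1$ which rises by one each round, and let $q=i^{-1/2}$. With a visible bit, let $q$ be the bit, and let it be set to zero when both members of the sample show a one. In the second case $q_{t+1}=q_t-q_t^3$ with $0<q_0<1$, so the increments of $q_t^{-2}$ lie between two positive constants. In both cases $q_t$ is deterministic and of exact order $t^{-1/2}$.

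Take $a\in S^*$ and $b\notin S^*$. The increment of $\log(\theta_t(b)/\theta_t(a))$ is at most $q_t(y_b-y_a)/2+q_t^2/4$. Hoeffding's lemma gives $\mathrm E\theta_t(b)\le K\exp(-c\sqrt t+K\log t)$ for $t\ge1$, which is summable. ■

**Proof of Theorem 3.** Population states are row vectors and functions on $M$ are column vectors. Let $\mathbf 1_b$ be the indicator of the $b$-states.

For $u\in\{0,1\}$, suppose that $a$ pays $v$ and $b$ pays $u$. Let $Q_u$ be the transition matrix on $M$ of a quiet round. Let $N_u$ be the sum, over $i$, of the transition matrices for a sample in which only the $i$th member plays $b$. A bar denotes an average over $u$, as in $\bar Q_p=pQ_1+(1-p)Q_0$. Accessibility under $\bar Q_p$ is the same for all $p\in(0,1)$.

Let $C$ be the union of the resting classes, and put $\Sigma_T=\sum_{t<T}U_t$. Under Independent Events with $0<p<v$, we have $U_t\to0$, $\mathcal R_T=(v-p)\Sigma_T$, and
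$$\varphi_{t+1}\ge(1-U_t)^n\varphi_t\bar Q_p.\tag{8}$$
If $C$ is not empty, induction on (8) shows that $\varphi_t$ is positive on every state of $C$ and that $U_t<1$ for all $t$. It suffices to prove that, for large $T$,
$$1+\Sigma_T\ge cTe^{-K\Sigma_T}.\tag{9}$$

*Step 1: States which never come to rest.* Let $B$ be the set of states from which $C$ is not accessible, and suppose that it is not empty. It is closed under $\bar Q_p$. We have $\varphi_t(B)>0$ for all $t$, by (8) if $C$ is not empty, and because $B=M$ otherwise.

A $b$-state is accessible from every state in $B$, since a closed set of $a$-states contains a resting class. Hence $\sum_{j<|M|}\bar Q_p^j\mathbf 1_b\ge\delta$ on $B$. Choose $\tau$ with $U_t\le1/2$ for $t\ge\tau$. By (8), for $\tau\le t\le T-|M|$,
$$\sum_{j<|M|}U_{t+j}\ge\delta\,\varphi_\tau(B)\,e^{-2n\Sigma_T}.$$
Summing over $t$ gives (9) for every $p\in(0,v)$.

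From now on we assume that $B$ is empty, so that all states outside $C$ are transient. Then
$$h_p=\sum_{t\ge0}\bar Q_p^t\mathbf 1_b$$
is finite and continuous in $p\in(0,1)$. It vanishes on $C$ and satisfies $h_p=\mathbf 1_b+\bar Q_ph_p$. If $e$ is the stationary distribution of a resting class, its reproduction number is
$$R_e(p)=e\bar N_ph_p.$$

*Step 2: If $R_e(v)\le1$, then $R_e(p)\ge1$ for all $p\in(0,1)$.* Suppose instead that $R_e(v)\le1$ and $R_e(p)<1$ for some $p$. Define the nonnegative matrices $A_u=Q_u+\mathbf 1_b(eN_u)$. For every $r\in(0,1)$,
$$\bar A_rh_r=h_r-(1-R_e(r))\mathbf 1_b.\tag{10}$$
Write $h=h_v$. Taking $r=v$ gives $\bar A_vh\le h$, and hence $A_uh\le Kh$ for both values of $u$.

Taking $r=p$ and telescoping gives $\sum_t\bar A_p^t\mathbf 1_b\le h_p/(1-R_e(p))$. Moreover $h\le K\sum_{j<|M|}\bar A_p^j\mathbf 1_b$, because the sum is positive wherever $h$ is. Hence $\bar A_p^th\to0$.

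Now $\bar A_p^k$ is an average of the products $A_w=A_{u_1}\cdots A_{u_k}$ over words $w$ of length $k$. For large $k$, there is thus a word $w^*$ for which the entries of $A_{w^*}h$ sum to less than a quarter of the smallest positive entry of $h$. Since $A_{w^*}h$ vanishes wherever $h$ does,
$$A_{w^*}h\le h/4.\tag{11}$$

Consider Common Events. We apply Lemma 1 with $\varphi^*=e$ and $Z(\varphi)=\sqrt{\varphi h}$. Put $V_t=\varphi_th$, and note that $U_t\le V_t\le K\|\varphi_t-e\|$. Let $u$ be the payoff of $b$ in round $t$. Separating samples with zero, one, and several users of $b$ in (1), we find that for every function $f\ge0$,
$$\varphi_{t+1}f\le\varphi_tA_uf+KU_t\|\varphi_t-e\|\max f.\tag{12}$$
In particular $V_{t+1}\le KV_t$, which gives (a).

Since $eQ_u=e$ and $\|\varphi_{t+1}-\varphi_tQ_u\|\le2nU_t$,
$$\|\varphi_{t+1}-e\|\le\|\varphi_t-e\|+2nU_t.$$
Hence $\|\varphi_{t+j}-e\|\le KH_t$ for $0\le j\le k$.

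If $V_t=0$, then (b) is immediate. Otherwise let $w$ be the word drawn in the next $k$ rounds, and put $W=\varphi_tA_wh/V_t$. Iterating (12) gives
$$V_{t+k}\le V_t(W+KH_t).$$
In $E(v,v)$ we have $\mathrm E_tW\le1$, because $\bar A_vh\le h$. By (11), $W\le1/4$ with probability at least $\delta$, the probability of $w^*$. Therefore
$$\mathrm E_t\sqrt W=\tfrac12\mathrm E_t\big[1+W-(1-\sqrt W)^2\big]\le1-\delta/8.$$
So the inequality in (b) holds in $E(v,v)$ for small $\eta$. The likelihood ratio of $E(v,p')$ to $E(v,v)$ on words of length $k$ tends uniformly to one as $p'\to v$. Hence (b) also holds in $E(v,p')$ for some $p'>v$. There $a$ is inferior, and Lemma 1 gives a contradiction.

*Step 3: The loss under Independent Events.* There are finitely many resting classes. For each, either $R_e(v)>1$ or Step 2 applies. By continuity there is $p_0\in(0,v)$ such that $R_e(p)\ge1$ for every class and every $p\in(p_0,v)$. Fix such a $p$.

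By Assumption 1, $\bar Q_p^t$ converges geometrically to a matrix $\Pi$ whose rows are mixtures of the distributions $e$. Put $d_t=\|\varphi_t-\varphi_t\Pi\|$. Since $\|\varphi_{t+1}-\varphi_t\bar Q_p\|\le2nU_t$, there is $\alpha\in(0,1)$ with
$$d_t\le K\alpha^t+K\sum_{s<t}\alpha^{t-s}U_s.$$
Hence $d_t\to0$ and
$$\sum_{t<T}d_t\le K(1+\Sigma_T).\tag{13}$$

Now put $V_t=\varphi_th_p$. Since $\Pi h_p=0$, we have $U_t\le V_t\le Kd_t$. Let $f$ equal $\bar N_ph_p$ on $C$ and zero elsewhere. Count only individuals with quiet samples, and individuals in $C$ who see exactly one user of $b$. This gives
$$V_{t+1}\ge(1-U_t)^n\big[V_t-U_t+U_t\,\varphi_tf\big].\tag{14}$$
We have $U_t<1$, and $\varphi_tf>0$ because $\varphi_t$ is positive on $C$. So (14) shows that $V_t>0$ for all $t$.

All reproduction numbers are at least one, so $\varphi_t\Pi f\ge1$ and therefore $\varphi_tf\ge1-Kd_t$. Substituting in (14),
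$$V_{t+1}\ge(1-U_t)^n(1-Kd_t)V_t.$$
Both $U_t$ and $d_t$ tend to zero. By (13), there is thus a time $\tau$ such that $V_t\ge ce^{-K\Sigma_T}$ whenever $\tau\le t<T$. Summing over $t$, and using $V_t\le Kd_t$ and (13) once more, gives (9). ■
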